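# Particle Filtering of Discretely Observed Diffusions by Simulation Alone: Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time Markov process $(X,Y)$ is accessible only through a simulator which can be restarted from any state, and $Y\in\mathbb R^q$ is observed at integer times. The kernel particle filter of Del Moral and Jacod satisfies a biased central limit theorem with rate $N^{2/(4+q)}$. We assume a short-time bound on the density of $Y$, with known scaling exponents, and Hölder continuity of this density at time 1. At each fixed time and for every $q$, we then obtain a centered central limit theorem with rate $\sqrt N$, simulating paths of expected total duration $O(N)$ per observation. A second tuning gives an error $O(\log R/\sqrt R)$ with $O(R)$ expected simulator calls. Both orders, including the logarithm, are minimax over a class of smooth elliptic diffusions.

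## 1 Introduction

Let $Z=(X,Y)$ be a homogeneous Markov process in continuous time, with semigroup $(P_s)$. The signal $X$ lives in a measurable space $(E,\mathcal E)$. The component $Y$ lives in $\mathbb R^q$, and its values $y_0,y_1,\dots$ at integer times are recorded. With these values fixed, we want to compute the predictor and the filter

$$\eta_nf=\mathbb E(f(X_n)\mid Y_0=y_0,\dots,Y_{n-1}=y_{n-1}),\qquad \widehat\eta_nf=\mathbb E(f(X_n)\mid Y_0=y_0,\dots,Y_n=y_n)$$

for bounded measurable $f$.

The dynamics are available only through a **simulator**. A *call* specifies a state $z$ and a duration $s\in(0,1]$, and returns a fresh variable with law $P_s(z,\cdot)$. There are two natural costs.

- **The simulated time $T$** is the sum of the durations of all calls. For an integrator with a fixed step, it is proportional to the number of steps.
- **The number of calls $R$** charges the same price for every call, however short.

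This is Case B of (Del Moral and Jacod 2001), referred to below as DMJ. Their interacting particle system (IPS) makes $N$ calls of duration 1 per observation and weights the results by a kernel centered at $y_n$. Their main results (Theorems 4.3 and 4.7, and Theorem 5.2 for diffusions) state that $N^{2/(4+q)}(\widehat\eta^N_nf-\widehat\eta_nf)$ has a Gaussian limit, in general not centered. Related schemes appear in (Del Moral, Jacod and Protter 2001) and, under the name of ABC filters, in (Jasra et al. 2012) and (Calvet and Czellar 2015). As in density estimation, their exponents deteriorate with $q$.

We remove this loss by restarting the simulator at the times $n-2^{-k}$. We use a short-time density bound (Assumption S) and a Hölder condition (Assumption R$_\beta$), where DMJ ask for three derivatives. For fixed $n$ the errors are as follows.

| | DMJ | Theorem 3.4 | Lower bound (Theorem 5.3) |
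|---|---|---|---|
| simulated time $T$ | $T^{-2/(4+q)}$ | $T^{-1/2}$, with a centered Gaussian limit | $T^{-1/2}$ |
| number of calls $R$ | $R^{-2/(4+q)}$ | $R^{-1/2}\log R$ | $R^{-1/2}\log R$ |

The lower bounds hold for all adaptive procedures which only call the simulator. They hold already when $X$ is a Brownian motion and $Y$ is a Brownian motion with an unknown smooth drift.

Our assumptions cover the diffusions of DMJ, provided the initial law has moments of all orders when the coefficients are unbounded. They also cover degenerate or discontinuous signals, and a class of hypoelliptic systems. The Euler scheme is treated for bounded elliptic coefficients. Continuous time and Assumption S are not required in the abstract Theorems 4.3 and 4.7 of DMJ, and we claim nothing for general discrete-time chains. Our constants depend on $n$ and $q$.

Section 2 contains the assumptions. Section 3 constructs and studies the IPS, for an exact simulator and then for an approximate one. Section 4 deals with stochastic differential equations, and Section 5 with lower bounds.

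The ingredients of the algorithm are not new. Splitting goes back to (Kahn and Harris 1951), and its logarithmic costs are familiar in rare event simulation (Glasserman et al. 1999). Lin, Chen and Mykland (2010) sample bridges using intermediate selections and backward pilot runs. The closest work is (Del Moral and Murray 2015), which combines intermediate selections with a small ball around the observation and assesses the method numerically. Park and Ionides (2020) use guides built from forward simulations. They prove error bounds for models with a computable observation density, under assumptions on the quality of the guide. Our contributions are an explicit guide whose efficiency is proved uniformly as the ball shrinks, the resulting limit theorem, and the matching lower bounds.

Methods which evaluate the coefficients of the equation use more information, and our lower bounds do not apply to them. Recent examples are the filter of (Zhumekenov et al. 2026), the exact samplers of (Blanchet, Jin and Liu 2026), and the multilevel method of (Saporiti, Nobile and Jasra 2026), whose cost is conjectured to be $\varepsilon^{-2}\log^2\varepsilon$ for accuracy $\varepsilon$.

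## 2 Non linear filtering with a simulator: general facts

**1)** We write $\mathbb E_z$ for the expectation when $Z_0=z$, and $\|f\|$ for the sup-norm. We put $\langle u\rangle=1+|u|$, so that $\langle u+v\rangle\le\langle u\rangle\langle v\rangle$. Throughout, for $0<s\le 1$,

$$P_s(z;dx',dy')=p_s(z,y';dx')\,dy',\qquad p_sf(z,y')=\int p_s(z,y';dx')f(x'),\tag{2.1}$$

where $p_s$ is a finite kernel and $p_sf(z,\cdot)$ is continuous for every bounded measurable $f$.

We assume that the law $\eta_0$ of $X_0$ can be sampled. We also assume that the conditional density $G_0(x)$ of $Y_0$ at $y_0$, given $X_0=x$, is known and bounded. If $Y_0$ is deterministic, take $G_0=1$.

Put $\widehat L_nf(x)=p_1f((x,y_{n-1}),y_n)$ and $Q_nf(x)=\mathbb E_{(x,y_{n-1})}f(X_1)$. Put also $\widehat L_{p,n}=\widehat L_{p+1}\cdots\widehat L_n$, with $\widehat L_{n,n}=Id$. Bayes' formula reads

$$\widehat\gamma_n(f)=\eta_0(G_0\widehat L_{0,n}f),\qquad \widehat\eta_n=\frac{\widehat\gamma_n}{\widehat\gamma_n(1)},\qquad \eta_n=\widehat\eta_{n-1}Q_n.\tag{2.2}$$

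We always suppose that $\widehat\gamma_n(1)>0$.

**2)** Fix exponents $H_1,\dots,H_q>0$ and a number $\ell>q$. For $k\ge0$ set

$$s_k=2^{-k},\qquad D_k=\mathrm{diag}(s_k^{H_1},\dots,s_k^{H_q}),\qquad \Delta_k=\det D_k,\qquad H=\min_iH_i.$$

Fix also a measurable function $V\ge1$ on $E\times\mathbb R^q$, and put $V_n(x)=V(x,y_n)$. This function accommodates unbounded coefficients, and one may take $V=1$ on a first reading.

**Assumption S:**

a) There are measurable maps $c_k:E\times\mathbb R^q\to\mathbb R^q$ such that, for all $k,z,y$,

$$p_{s_k}1(z,y)\le\frac{C}{\Delta_k}\left\langle\frac{D_k^{-1}(y-c_k(z))}{V(z)}\right\rangle^{-2\ell}.\tag{2.3}$$

b) We have $P_{s_k}(1/V)\le C/V$ for all $k$, and $V(x,y')\le CV(x,y)$ when $|y-y'|\le1$. For each $r\ge1$ we have $\eta_0(V_0^r)\le C_r$ and

$$\sup_y\int p_1(z,y;dx')V(x',y)^r\le C_rV(z)^{C_r}.\tag{2.4}$$

**Assumption R$_\beta$** $(0<\beta\le2)$**:** For all $z,y,u$ and all bounded measurable $f$,

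$$|p_1f(z,y+u)+p_1f(z,y-u)-2p_1f(z,y)|\le CV(z)^C\|f\|\,|u|^\beta.$$

Assumption S-a says that the forecast of $Y^i$ at horizon $s$ is spread over a length of order $s^{H_i}$. It implies S-b when $V=1$. Assumption R$_\beta$ follows from Hölder continuity of order $\beta\le 1$, and R$_2$ from bounded second derivatives.

The algorithm uses $H_i$, $\ell$ and a lower bound for $\beta$. It does not use $c_k$ or $V$. In Section 3, the letter $C$ denotes constants which depend only on the parameters and constants of these assumptions.

## 3 An interacting particle system in Case B

### 3.1 Subcase B1: an exact simulator

Expectation with respect to the randomness of the algorithm is denoted by $\widetilde{\mathbb E}$.

**1) The splitting tree.** Choose a depth $K\ge1$ and numbers $\lambda_k\ge1$. Put $t_k=1-s_k$ for $k\le K$, and $t_{K+1}=1$. Given a *root* $z$ and a *target* $y\in\mathbb R^q$, let

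$$\psi_k(y')=\lambda_k\left(1+\Delta_k^{-1}\langle D_k^{-1}(y'-y)\rangle^{-\ell}\right).\tag{3.1}$$

Generation 0 consists of one particle at $z$, with weight 1. For $k=0,\dots,K$, each particle of generation $k$, with position $\zeta$ and weight $w$, independently performs three steps.

**Look-ahead:** It calls $P_{s_k}(\zeta,\cdot)$ once, obtains $(X',Y')$, and sets $\psi=\psi_k(Y')$.

**Selection:** It has a Poisson number of children, with mean $w\psi$. Each child has weight $1/\psi$.

**Mutation:** Each child receives its position from a new call to $P_{t_{k+1}-t_k}(\zeta,\cdot)$.

Let $g^K$ be the uniform probability density on $\{y':|D_K^{-1}(y'-y)|\le1\}$. The output is the positive measure

$$\Xi(f)=\sum w\,g^K(y')f(x'),\tag{3.2}$$

where the sum runs over the particles $((x',y'),w)$ of generation $K+1$. For its analysis we set

$$h_k(\zeta)=\mathbb E_\zeta\big(g^K(Y_{1-t_k})f(X_{1-t_k})\big),\qquad \kappa_k(\zeta)=\mathbb E_\zeta\big(1/\psi_k(Y_{s_k})\big),$$

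$$v_k=\mathbb E_z\big(\kappa_k(Z_{t_k})\,h_{k+1}(Z_{t_{k+1}})^2\big).$$

**Lemma 3.1** *Assume S.*

*a) The variable $\Xi(f)$ has mean $h_0(z)=\int g^K(y')p_1f(z,y')dy'$ and variance $\sum_{k=0}^Kv_k$.*

*b) We have $v_k\le CV(z)^C\|f\|^2/\lambda_k$.*

*c) The expected number of calls is at most $C\sum_{k=0}^K\lambda_k$. The expected simulated time is at most $C\sum_{k=0}^K\lambda_k2^{-k}$.*

**Proof:** a) All weights are at most 1, so the Poisson means in generation $k$ are at most $\lambda_k(1+\Delta_k^{-1})$. The size of generation $k$ therefore has moments of all orders, with bounds independent of $K$.

Given its look-ahead, a particle of weight $w$ has children of expected total weight $w$. Their positions are drawn independently of the look-ahead. By induction, for $F$ bounded or nonnegative,

$$\widetilde{\mathbb E}\sum_{\text{generation }k}wF(\zeta)=\mathbb E_zF(Z_{t_k}).\tag{3.3}$$

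Let $M_k=\sum_{\text{generation }k}wh_k(\zeta)$, so that $M_0=h_0(z)$ and $M_{K+1}=\Xi(f)$. Condition on the tree up to generation $k$ and on the look-aheads of that generation. The contributions of the different parents to $M_{k+1}$ are then independent compound Poisson variables, with means $wh_k(\zeta)$ and variances $w\psi^{-1}P_{t_{k+1}-t_k}(h_{k+1}^2)(\zeta)$. Hence $(M_k)$ is a martingale, and (3.3) gives $\widetilde{\mathbb E}(M_{k+1}-M_k)^2=v_k$.

b) It suffices to take $f=1$. For a state $\zeta$ write

$$\xi=D_k^{-1}(y-c_k(\zeta)),\qquad U=D_k^{-1}(Y_{s_k}-c_k(\zeta)).$$

Since $\langle u\rangle\le V\langle u/V\rangle$ and $\ell>q$, (2.3) gives $\mathbb E_\zeta\langle U\rangle^\ell\le CV(\zeta)^{2\ell}$. Consequently

$$\lambda_k\kappa_k(\zeta)\le\Delta_k\,\mathbb E_\zeta\langle U-\xi\rangle^\ell\le C\Delta_kV(\zeta)^{2\ell}\langle\xi\rangle^\ell .$$

Next, $h_{k+1}\le C/\Delta_k$. This follows from (2.3) if $k<K$, and from the definition of $g^K$ if $k=K$. On the support of $g^K$ we have $|D_k^{-1}(y'-y)|\le1$, so another use of (2.3) gives

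$$P_{t_{k+1}-t_k}(h_{k+1}^2)(\zeta)\le C\Delta_k^{-1}h_k(\zeta)\le C\Delta_k^{-2}V(\zeta)^{2\ell}\langle\xi\rangle^{-2\ell}.$$

Thus $\lambda_kv_k\le C\,\mathbb E_zF(Z_{t_k})$, where $F(\zeta)=V(\zeta)^{4\ell}\Delta_k^{-1}\langle\xi\rangle^{-\ell}$.

We now compare $F$ with a function of the state at time 1. By Markov's inequality and S-b, for $C$ large enough the event

$$\{\langle U\rangle\le CV(\zeta)^2,\quad V(Z_{s_k})\ge V(\zeta)/C\}$$

has $\mathbb P_\zeta$-probability at least $1/2$. On this event $\langle U-\xi\rangle\le CV(\zeta)^2\langle\xi\rangle$. Hence

$$F(\zeta)\le C\,\mathbb E_\zeta\left(V(Z_{s_k})^{6\ell}\Delta_k^{-1}\langle D_k^{-1}(Y_{s_k}-y)\rangle^{-\ell}\right).$$

Since $t_k+s_k=1$, the Markov property and (2.4) yield

$$\mathbb E_zF(Z_{t_k})\le CV(z)^C\int\Delta_k^{-1}\langle D_k^{-1}(y'-y)\rangle^{-\ell}dy'\le CV(z)^C.$$

c) By (3.3) and the Markov property, generation $k+1$ has expected size $\mathbb E_z\psi_k(Y_1)$. This is at most $C\lambda_k$, because $p_11\le C$. Each member of this generation accounts for one mutation and at most one look-ahead, both of duration at most $s_k$. The only other call is the look-ahead of the root. ∎

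**Lemma 3.2** *Assume S, and let $(\lambda_k)$ be a fixed sequence with $\sum1/\lambda_k<\infty$. For fixed $z,y,f$, the variables $\Xi(f)^2$, $K\ge1$, are uniformly integrable. As $K\to\infty$ their means converge to*

$$Bf(z,y)=\big(p_1f(z,y)\big)^2+\sum_{k\ge0}\mathbb E_z\left(\kappa_k(Z_{1-s_k})\big(p_{s_{k+1}}f(Z_{1-s_{k+1}},y)\big)^2\right).\tag{3.4}$$

**Proof:** For fixed $k$, the functions $h_k$ are bounded by $C\|f\|/\Delta_k$. They converge pointwise to $p_{s_k}f(\cdot,y)$, by the continuity assumed after (2.1). Since $\kappa_k\le1$, each $v_k$ converges to the corresponding term of (3.4). Lemma 3.1-b allows us to sum these limits.

For fixed $k$ we also have $\sup_{K\ge k}\widetilde{\mathbb E}M_k^4<\infty$, by the moment bounds on the size of generation $k$. Moreover

$$\sup_{K\ge k}\widetilde{\mathbb E}(\Xi(f)-M_k)^2\le CV(z)^C\|f\|^2\sum_{j\ge k}1/\lambda_j,$$

which tends to 0 as $k\to\infty$. These two facts give uniform integrability. ∎

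**2) The Interacting Particle System.** Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\eta_0$, and put $\widehat\gamma^N_0=\frac1N\sum_iG_0(\xi_0^i)\delta_{\xi_0^i}$. At every time, let $\widehat\eta_n^N=\widehat\gamma_n^N/\widehat\gamma_n^N(1)$.

For $n\ge1$, draw $N$ independent points $\widehat\xi^i_{n-1}$ from $\widehat\eta^N_{n-1}$. Grow independent trees with roots $(\widehat\xi^i_{n-1},y_{n-1})$ and target $y_n$. Let $\Xi_n^i$ be their outputs, and let $\xi^i_n$ be the $E$-components of the look-aheads of their roots. Set

$$\overline\Xi_n=\frac1N\sum_{i=1}^N\Xi_n^i,\qquad \widehat\gamma_n^N=\widehat\gamma_{n-1}^N(1)\,\overline\Xi_n,\qquad \eta_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}.$$

If $\widehat\gamma_n^N(1)=0$, the system stops, and $\widehat\eta_n^N$ and all later measures are set to 0. We denote by $\mathcal G_n$ the $\sigma$-field generated by steps $0,\dots,n$, and we put

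$$\Lambda_K=1+\sum_{k=0}^K1/\lambda_k,\qquad b_K=2^{-\beta HK}.$$

**Proposition 3.3** *Assume S and R$_\beta$. For $n\ge1$ and all choices of $N$, $K$, $(\lambda_k)$,*

$$\widetilde{\mathbb E}|\widehat\eta_n^Nf-\widehat\eta_nf|+\widetilde{\mathbb E}|\eta_n^Nf-\eta_nf|\le C(n)\|f\|\left(\sqrt{\Lambda_K/N}+b_K\right).\tag{3.5}$$

*Besides the constants of the assumptions, $C(n)$ depends only on $n$, on $\|G_0\|$ and on a lower bound for $\widehat\gamma_n(1)$.*

**Proof:** Let $\|f\|\le1$. Let $\widehat L_n^Kf(x)$ be the mean output of the tree with root $(x,y_{n-1})$ and target $y_n$. The symmetry of $g^K$, R$_\beta$ and S-b give

$$|\widehat L_n^Kf-\widehat L_nf|\le Cb_KV_{n-1}^C,\qquad \widehat L_n^K(V_n^r)\le C_rV_{n-1}^{C_r}.\tag{3.6}$$

By construction, $\widetilde{\mathbb E}\widehat\gamma_n^N=\widehat\gamma_0\widehat L_1^K\cdots\widehat L_n^K$. Iterating the second bound in (3.6), we get

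$$\widetilde{\mathbb E}\,\widehat\gamma_n^N(V_n^r)\le C(n,r).\tag{3.7}$$

The functions $f_p=\widehat L_{p,n}f$ are bounded by $C(n)$. As in DMJ, we use the decomposition

$$\widehat\gamma_n^Nf-\widehat\gamma_nf=(\widehat\gamma_0^N-\widehat\gamma_0)f_0+\sum_{p=1}^n\widehat\gamma_{p-1}^N(1)\left(\overline\Xi_pf_p-\widehat\eta_{p-1}^N\widehat L_pf_p\right).$$

The first term has $L^1$ norm at most $C(n)/\sqrt N$. Given $\mathcal G_{p-1}$, if the system has not stopped, the $\Xi_p^i(f_p)$ are i.i.d. with mean $\widehat\eta_{p-1}^N\widehat L_p^Kf_p$. By Lemma 3.1 their second moment is at most $C(n)\Lambda_K\widehat\eta_{p-1}^N(V_{p-1}^C)$. Using (3.6) and $V\ge1$, the conditional $L^1$ norm of summand $p$ is therefore at most

$$C(n)\left(\sqrt{\Lambda_K/N}+b_K\right)\widehat\gamma_{p-1}^N(V_{p-1}^C).$$

With (3.7), this proves for all $n\ge0$ that

$$\widetilde{\mathbb E}|\widehat\gamma_n^Nf-\widehat\gamma_nf|\le C(n)\left(\sqrt{\Lambda_K/N}+b_K\right).\tag{3.8}$$

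Whether or not the system has stopped,

$$\widehat\gamma_n(1)\,|\widehat\eta_n^Nf-\widehat\eta_nf|\le|\widehat\gamma_n^Nf-\widehat\gamma_nf|+|\widehat\gamma_n^N1-\widehat\gamma_n1|.$$

This gives the bound for the filter. The bound for the predictor follows from (2.2) and $\widetilde{\mathbb E}|\eta_n^Nf-\widehat\eta^N_{n-1}Q_nf|\le1/\sqrt N$. ∎

**3) The central limit theorem.** With $B$ as in (3.4), put

$$\Gamma_0(\varphi)=\eta_0(G_0^2\varphi^2),\qquad \Gamma_p(\varphi)=\int\widehat\eta_{p-1}(dx)\,B\varphi((x,y_{p-1}),y_p)\quad(p\ge1).$$

With the convention $\widehat\gamma_{-1}(1)=1$, define

$$\widehat\sigma_n^2(f)=\sum_{p=0}^n\left(\frac{\widehat\gamma_{p-1}(1)}{\widehat\gamma_n(1)}\right)^2\Gamma_p\big(\widehat L_{p,n}(f-\widehat\eta_nf)\big),\tag{3.9}$$

$$\sigma_n^2(f)=\widehat\sigma_{n-1}^2(Q_nf)+\eta_n\big((f-\eta_nf)^2\big).\tag{3.10}$$

**Theorem 3.4** *Assume S and R$_\beta$. Let $n\ge1$, and let $f$ be bounded and measurable.*

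*a) Fix $\lambda_k\ge1$ with $\sum1/\lambda_k<\infty$ and $\sum\lambda_k2^{-k}<\infty$, for instance $\lambda_k=(k+1)^2$. Let $K=K(N)$ satisfy $\sqrt N\,b_K\to0$. Then the expected simulated time per observation is at most $CN$, and the errors in (3.5) are $O(1/\sqrt N)$. Moreover*

$$\sqrt N(\widehat\eta_n^Nf-\widehat\eta_nf)\qquad\text{and}\qquad\sqrt N(\eta_n^Nf-\eta_nf)$$

*converge in law to centered Gaussian variables, with the finite variances (3.9) and (3.10) respectively.*

*b) For $R\ge2$ take $\lambda_k=1$, $K=\lceil(\log_2R)/(\beta H)\rceil$ and $N=\lceil R/K\rceil$. Then the expected number of calls per observation is at most $CR$, and the errors in (3.5) are at most $C(n)\|f\|\log R/\sqrt R$.*

**Proof:** The bounds on costs and errors follow from Lemma 3.1-c and Proposition 3.3. In b), note that $\Lambda_K=K+2$ and $b_K\le1/R$. It remains to prove the convergence in law in a).

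We first show that, for any $n\ge0$, if $u_N\to u$ pointwise and $|u_N|\le CV_n^r$, then

$$\widehat\eta_n^N(u_N)\to\widehat\eta_n(u)\quad\text{in probability.}\tag{3.11}$$

By (3.8), $\widetilde{\mathbb E}\widehat\gamma_n^N\to\widehat\gamma_n$ in total variation, so $\widehat\gamma_n$ also satisfies the bounds (3.7). Put $u^A=u1_{\{V_n\le A\}}$. Then

$$|u_N-u^A|\le|u_N-u|1_{\{V_n\le A\}}+CV_n^{r+1}/A,$$

whence $\limsup_N\widetilde{\mathbb E}\widehat\gamma_n^N|u_N-u^A|\le C(n,r)/A$. Applying (3.8) to $u^A$ and to 1, and letting $A\to\infty$, we obtain (3.11). The estimate (3.8) also shows that the probability of stopping by time $n$ tends to 0.

We now argue by induction on $n$. Put $\varphi=f-\widehat\eta_nf$. For $n=0$ the assertion about the filter is the ordinary central limit theorem for a ratio of empirical means. For $n\ge1$ we have $\widehat\eta_n^N\varphi=\overline\Xi_n\varphi/\overline\Xi_n1$, and $\overline\Xi_n1\to\widehat\gamma_n(1)/\widehat\gamma_{n-1}(1)$ in probability. Write

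$$\sqrt N\,\overline\Xi_n\varphi=\sqrt N\big(\overline\Xi_n\varphi-\widehat\eta_{n-1}^N\widehat L_n^K\varphi\big)+\sqrt N\,\widehat\eta_{n-1}^N(\widehat L_n^K-\widehat L_n)\varphi+\sqrt N\,\widehat\eta_{n-1}^N\widehat L_n\varphi .$$

The second term tends to 0 in probability, by (3.6) and (3.11). The third is $\mathcal G_{n-1}$-measurable. Since $\widehat\eta_{n-1}\widehat L_n\varphi=0$, it converges in law to $\mathcal N(0,\widehat\sigma^2_{n-1}(\widehat L_n\varphi))$ by the induction hypothesis.

Given $\mathcal G_{n-1}$, the first term is a normalized sum of centered i.i.d. variables. For the tree with root $(x,y_{n-1})$ and target $y_n$, consider the three functions of $x$

$$\widetilde{\mathbb E}\,\Xi(\varphi),\qquad \widetilde{\mathbb E}\big(\Xi(\varphi)^2\big),\qquad \widetilde{\mathbb E}\big(\Xi(\varphi)^21_{\{|\Xi(\varphi)|>\varepsilon\sqrt N\}}\big).$$

By Lemmas 3.1 and 3.2 they are dominated by a multiple of $V_{n-1}^C$. Their pointwise limits are $\widehat L_n\varphi(x)$, $B\varphi((x,y_{n-1}),y_n)$ and 0. Thus, by (3.11), the conditional variance converges to $\Gamma_n(\varphi)<\infty$ and the conditional Lindeberg condition holds, both in probability. The conditional characteristic function of the first term therefore tends in probability to $\exp(-t^2\Gamma_n(\varphi)/2)$.

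It follows that $\sqrt N\,\widehat\eta_n^N\varphi$ has a centered Gaussian limit with variance

$$\left(\frac{\widehat\gamma_{n-1}(1)}{\widehat\gamma_n(1)}\right)^2\left(\Gamma_n(\varphi)+\widehat\sigma^2_{n-1}(\widehat L_n\varphi)\right)=\widehat\sigma_n^2(f).$$

For the predictor, apply the same conditioning to

$$\eta_n^Nf-\eta_nf=(\eta_n^Nf-\widehat\eta^N_{n-1}Q_nf)+(\widehat\eta^N_{n-1}-\widehat\eta_{n-1})Q_nf.$$

The summands of the first term are now bounded, and their conditional variance tends to $\eta_n((f-\eta_nf)^2)$. ∎

### 3.2 Subcase B2: an approximate simulator

Suppose now that the simulator iterates a Markov kernel representing a time step $1/m$, where $m=2^K$. We denote its $j$-th power by $P^{(m)}_{j/m}$. All durations used by the tree are multiples of $1/m$.

**Assumption HP:** The kernels $P_{s_k}^{(m)}$, $k\le K$, have the form (2.1). They satisfy S with parameters, constants and a function $V$ which are those of $(P_s)$ and do not depend on $m$. For every fixed $k$, as $m\to\infty$,

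$$e_k(m)=\sup_{z,\,y,\,\|f\|\le1}|p^{(m)}_{s_k}f(z,y)-p_{s_k}f(z,y)|+\sup_z\|P^{(m)}_{s_k}(z,\cdot)-P_{s_k}(z,\cdot)\|_{\rm tv}\longrightarrow0 .$$

**Theorem 3.5** *Assume S, R$_\beta$ and HP, and run the IPS with $P^{(m)}$. Then (3.5) holds with $b_K+e_0(m)$ in place of $b_K$. If $(\lambda_k)$ is as in Theorem 3.4-a, the expected number of time steps per observation is at most $CNm$. If also $\sqrt N(b_K+e_0(m))\to0$, both central limit theorems hold, with the same variances.*

**Proof:** Lemma 3.1 uses only the Markov property and S for $k\le K$, so it holds uniformly in $m$. The number of time steps is $m$ times the simulated time. The first bound in (3.6) acquires an additional term $e_0(m)$, and so does the conditional mean of $\eta_n^Nf$. This gives the new form of (3.5).

Consider Lemma 3.2, with $k$ fixed. Replacing $P$ by $P^{(m)}$ changes $\kappa_k$ and $h_{k+1}$ by quantities which tend to 0 uniformly. The law of $(Z_{t_k},Z_{t_{k+1}})$ is obtained by composing the kernels of durations $s_1,\dots,s_{k+1}$, so it converges in total variation. The limit of $v_k$ is therefore unchanged. The bounds used for uniform integrability do not depend on $m$. The proof of Theorem 3.4 now applies. ∎

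## 4 Discretely observed stochastic differential equations

### 4.1 Non-degenerate observation noise

The model of Section 5.2 of DMJ is

$$dX_t=a(X_t)dt+b(X_t)dW_t,\qquad dY_t=a'(X_t,Y_t)dt+b'(X_t,Y_t)dW'_t,\tag{4.1}$$

where $W$ and $W'$ are independent Wiener processes of dimensions $d$ and $q$.

**Assumption C0:** The measurable functions $a',b'$ are $C^2$ in $y$, with uniformly bounded $y$-derivatives of orders 1 and 2, and $b'b'^*$ is uniformly positive definite. In addition, one of the following holds.

(i) The functions $a,b,a',b'$ are globally Lipschitz, and $\eta_0$ has moments of all orders.

(ii) The functions $a',b'$ are bounded, and the first equation of (4.1) is replaced by any jointly measurable homogeneous Markov process $X$ on $E$, independent of $W'$.

The conditions on the coefficients in (i) are weaker than Assumption C1 of DMJ. In particular, $b$ may be degenerate.

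The next lemma combines the integration by parts of (Bismut 1984) with a known Sobolev criterion; compare (Bally and Caramellino 2011). We give the argument because we need constants which do not depend on the size of $a'$ and $b'$.

**Lemma 4.1** *Under C0, for $0<s\le1$ and conditionally on the path of $X$, the variable $Y_s/\sqrt s$ has a bounded density which is Hölder continuous of order $1/(q+1)$. The bound and the Hölder constant are uniform in $s$, in the starting point and in the path.*

**Proof:** Fix the path of $X$. Put $A_0(t,y)=a'(X_t,y)$, let $A_1,\dots,A_q$ be the columns of $b'(X_t,y)$, and write $dW'^0_t=dt$. Let $\Phi_t=\partial Y_t/\partial Y_0$. The moments of $\Phi_t$ and $\Phi_t^{-1}$ are bounded in terms of the first derivatives of the $A_l$.

The variables $Y_t$ and $\Phi_t$ are Malliavin differentiable (Nualart 2006, Sections 2.2 and 2.3). Let $\mathcal D_i$ denote the derivative in the adapted direction $u^i_t=b'(X_t,Y_t)^{-1}\Phi_te_i$. Then

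$$\mathcal D_iY_t=\int_0^t\Phi_t\Phi_v^{-1}b'(X_v,Y_v)u^i_v\,dv=t\,\Phi_te_i .$$

The process $\Theta^i_t=\mathcal D_i\Phi_t$ starts from 0 and solves

$$d\Theta_t^i=\sum_{l=0}^q\left(\partial A_l\,\Theta_t^i+\partial^2A_l(t\Phi_te_i,\Phi_t)\right)dW_t'^l+\sum_{l=1}^q\partial A_l\,\Phi_t\,u_t^{i,l}\,dt.$$

The derivatives of the $A_l$ and the matrix $b'^{-1}$ are bounded. The Burkholder and Gronwall inequalities thus give $\|\Theta_s^i\|_{L^r}\le C_rs$ for all $r$.

Apply the duality formula to $\varphi(Y_s)(\Phi_s^{-1})_{ij}$, with $\varphi\in C_c^\infty$, and sum over $i$. We obtain $s\,\mathbb E\,\partial_j\varphi(Y_s)=\mathbb E(\varphi(Y_s)\Pi_j)$, where

$$\Pi_j=\sum_i\left((\Phi_s^{-1})_{ij}\int_0^su_t^i\cdot dW'_t+(\Phi_s^{-1}\Theta_s^i\Phi_s^{-1})_{ij}\right),\qquad\|\Pi_j\|_{L^{q+1}}\le C\sqrt s .$$

Hence $Y_s/\sqrt s$ has a density $\rho$ (Nualart 2006, Lemma 2.1.1), and in the weak sense

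$$\nabla\rho(u)=-\rho(u)\,\mathbb E\big(\Pi/\sqrt s\mid Y_s/\sqrt s=u\big).$$

Put $\nu=1/(q+1)$. Apply the chain rule to $(\rho+\varepsilon)^\nu-\varepsilon^\nu$ and let $\varepsilon\to0$. This shows that $\rho^\nu$ has norm at most $C$ in $W^{1,q+1}(\mathbb R^q)$. By Morrey's inequality $\rho^\nu$, and hence $\rho$, is bounded and $\nu$-Hölder with uniform constants. ∎

**Proposition 4.2** *Assumption C0 implies S and R$_\beta$, with $H_i=1/2$, $\beta=1/(q+1)$ and any $\ell>q$. One takes $V(z)=\langle z\rangle$ in case (i) and $V=1$ in case (ii). Hence Theorem 3.4 applies.*

**Proof:** Averaging the conditional density of $Y_s$ against $f(X_s)$ gives (2.1), its continuity, and R$_\beta$.

Let $z=(x,y)$, and let $\bar\rho$ be the unconditional density of $(Y_s-y)/\sqrt s$. It is bounded and $\beta$-Hölder, and its moments of order $r$ are at most $C_rV(z)^r$. If $\bar\rho(u)=\varepsilon$, then $\bar\rho\ge\varepsilon/2$ on a ball of radius $c\varepsilon^{q+1}\le1$ around $u$. Therefore

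$$c\,\varepsilon^{1+q(q+1)}\le\mathbb P_z\big(|Y_s-y|\ge(|u|-1)\sqrt s\big)\le C_r\langle u/V(z)\rangle^{-r}$$

for every $r$. This proves (2.3) with $c_k(z)=y$ and any exponent, which settles case (ii).

In case (i), Itô's formula for $(1+|z|^2)^{-1/2}$ gives $P_s(1/V)\le C/V$. By Lemma 4.1,

$$\int p_1(z,y';dx')V(x',y')^r\le C_r\mathbb E_z|X_1|^r+C_r\langle y'\rangle^rp_11(z,y').$$

Since $\langle y'\rangle\le V(z)\langle(y'-y)/V(z)\rangle$, the right side is at most $C_rV(z)^r$. The remaining conditions of S-b are immediate. ∎

### 4.2 Hypoelliptic systems

Let $Z=(Z^1,\dots,Z^\nu)$, with blocks in $\mathbb R^d$, solve

$$dZ^1_t=F_1(Z_t)dt+\sigma(Z_t)dW_t,\qquad dZ_t^j=F_j(Z_t^{j-1},\dots,Z_t^\nu)dt\quad(2\le j\le\nu).$$

Let $Y$ consist of any $q$ coordinates of $Z$, and $X$ of the others. An example is a Langevin equation in which only the position is observed.

**Assumption C2:** The functions $F_j$ and $\sigma$ are smooth, with bounded derivatives of every order $\ge1$. The matrix $\sigma\sigma^*$ is bounded and uniformly positive definite. Each Jacobian $\partial F_j/\partial z^{j-1}$ stays in a compact convex set of invertible matrices. The law $\eta_0$ has moments of all orders.

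**Proposition 4.3** *Assumption C2 implies S and R$_{1/2}$, with $V(z)=\langle z\rangle$, any $\ell>q$, and $H_i=j-1/2$ when $Y^i$ belongs to block $j$. Hence Theorem 3.4 applies.*

**Proof:** Let $\theta_s$ be the flow of $(F_1,\dots,F_\nu)$, and let $\bar D_s$ multiply block $j$ by $s^{j-1/2}$. By Theorem 1.1 of (Delarue and Menozzi 2010), for $s\le1$ the transition density satisfies

$$\pi_s(z,z')\le\frac{C}{\det\bar D_s}\exp\left(-|\bar D_s^{-1}(z'-\theta_s(z))|^2/C\right).\tag{4.2}$$

Integration in $x'$ gives (2.3). It also gives (2.4), since $|\theta_1(z)|\le C\langle z\rangle$. The rest of S-b holds as in Proposition 4.2.

We also use an estimate of (Kusuoka and Stroock 1985, Sections 2 and 3), valid for smooth coefficients with bounded derivatives. Let the columns of $\Sigma(z)$ be the diffusion fields and their iterated brackets with the Stratonovich drift, up to a fixed length. If the least eigenvalue $\mu(z)$ of $\Sigma\Sigma^*(z)$ is positive, then $\pi_s(z,\cdot)$ is smooth and

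$$|\nabla_{z'}\pi_1(z,z')|\le C\langle z\rangle^C(1\wedge\mu(z))^{-C}.$$

Here we take up to $\nu-1$ brackets. Then $\Sigma$ is block triangular, with diagonal blocks $\pm(\partial F_j/\partial z^{j-1})\cdots(\partial F_2/\partial z^1)\sigma$. Its determinant is bounded away from 0 and its entries grow polynomially. Hence $\mu(z)\ge c\langle z\rangle^{-C}$.

Smoothness and (4.2) give the continuity required in (2.1). Finally,

$$|\pi_1(z;x',y)-\pi_1(z;x',y')|\le C\langle z\rangle^C|y-y'|^{1/2}\big(\pi_1(z;x',y)+\pi_1(z;x',y')\big)^{1/2}.$$

Integrating in $x'$ with (4.2) gives R$_{1/2}$. ∎

### 4.3 The Euler scheme

**Theorem 4.4** *In (4.1), let $a,b,a',b'$ be bounded and $C^3$ with bounded derivatives, and let $bb^*$ and $b'b'^*$ be uniformly positive definite. Run the IPS with $H_i=1/2$, $\ell=q+1$, $\lambda_k=(k+1)^2$, and the Euler scheme of step $1/m=2^{-K}$. Let $n\ge1$, and let $f$ be bounded and measurable.*

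*a) The expected number of Euler steps per observation is at most $CNm$, and the errors in (3.5) are at most $C(n)\|f\|(1/\sqrt N+1/m)$.*

*b) If $m/\sqrt N\to\infty$, then $\sqrt N(\widehat\eta_n^Nf-\widehat\eta_nf)$ and $\sqrt N(\eta_n^Nf-\eta_nf)$ converge in law to centered Gaussian variables, with variances (3.9) and (3.10).*

**Proof:** Let $\pi_s$ and $\pi_s^{(m)}$ be the transition densities of the diffusion and of the scheme. Put $\mathfrak g_s(z,z')=s^{-(d+q)/2}e^{-c|z-z'|^2/s}$. Under our assumptions, for $s\le1$,

$$\pi_s\le C\mathfrak g_s,\qquad|\nabla^2_{z'}\pi_1|\le C\mathfrak g_1,\qquad|\pi_s^{(m)}-\pi_s|\le\frac{C}{m\sqrt s}\,\mathfrak g_s .$$

The first two estimates are classical (Friedman 1964). The third is the main theorem of (Gobet and Labart 2008).

They give S with $V=1$, and R$_2$, so that $b_K=1/m$. They also give $\pi_s^{(m)}\le C\mathfrak g_s$ for $s\ge1/m$, and $e_k(m)\le C_k/m$. Thus HP holds, and Theorem 3.5 applies. ∎

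**Remark:** Accuracy $\varepsilon$ costs $O(\varepsilon^{-3})$ Euler steps here, against $\varepsilon^{-3-q/2}$ with the tuning of Theorem 5.2 of DMJ. That theorem is stated without boundedness of the coefficients. Its proof, however, uses a Gaussian bound, (5.7) in DMJ, which already fails for the Ornstein–Uhlenbeck process. For unbounded coefficients we treat only the exact simulator.

## 5 Lower bounds

Fix integers $d,q\ge1$ and $r\ge3$. Let $\mathcal C_r$ be the class of models

$$dX_t=dW_t,\qquad dY_t=a'(X_t,Y_t)dt+dW'_t,\qquad X_0=0,\quad Y_0=0,$$

where $a'$ is smooth and its partial derivatives of orders $0,\dots,r$ are bounded by 1. We observe $y_1=0$, and we want $\widehat\eta_1f$ for $f(x)=\sin x^1$.

A *procedure* chooses each call as a measurable function of the previous answers and of its own random numbers. It stops after finitely many calls and returns an estimate. It knows the class, but not $a'$.

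Let $\mathcal R_{\rm calls}(R)$ be the infimum of the worst-case mean absolute error over $\mathcal C_r$, among procedures whose expected number of calls is at most $R$ in every model. Define $\mathcal R_{\rm time}(T)$ in the same way, using the expected simulated time.

We shall perturb the drift on $J$ nested scales around the observed value. The effects of these scales on the filter add up, while the information carried by one call stays bounded as $J$ grows.

**1)** Fix a smooth function $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\phi(0)=1$. Put $\phi_j(u)=\phi(2^ju)$ and $U=\sum_{j=0}^{J-1}\phi_j$. Then $\|U'\|\le C2^J$ and $\|U''\|\le C4^J$. In this section, constants do not depend on $J$. For a continuous real path $B$, let

$$M_t=U(B_t)-U(B_0)-\frac12\int_0^tU''(B_u)du.\tag{5.1}$$

When $B$ is a Brownian motion, $M_t=\int_0^tU'(B_u)dB_u$. Let $S_t(b,b')$ be the expectation of $M_t$ when $B$ is a Brownian bridge from $b$ to $b'$ on $[0,t]$.

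**Lemma 5.1** *If $B$ is a Brownian motion started at $b$, then $\|S_t(b,B_t)\|_{L^2}\le C$ for all $t>0$ and $b\in\mathbb R$. Moreover $|S_1(0,0)-2J|\le C$.*

**Proof:** Let $g_t$ be the $\mathcal N(0,t)$ density, and let $g=g_1$. Put $\alpha(w)=|w-b|+|w-b'|$ and $\alpha_0=|b-b'|$. The mean occupation density of the bridge on $[0,1]$ is

$$O(w)=\frac1{g(\alpha_0)}\int_0^1g_u(w-b)g_{1-u}(b'-w)du=\frac1{g(\alpha_0)}\int_{\alpha(w)}^\infty g(v)dv .$$

Indeed, as functions of $t$, both $\int_0^tg_u(w-b)g_{t-u}(b'-w)du$ and $\int_{\alpha/\sqrt t}^\infty g$ have Laplace transform $e^{-\alpha\sqrt{2\lambda}}/(2\lambda)$. In the sense of distributions,

$$O''=-2\delta_b-2\delta_{b'}+(\alpha')^2\,\frac{\alpha\,g(\alpha)}{g(\alpha_0)}.$$

Since $|\alpha'|\le2$ and $\alpha\ge\alpha_0$, the last term lies between 0 and $4(1+\alpha_0)$.

Let $S_{t,j}$ be defined as $S_t$, with $\phi_j$ in place of $U$, and put $\varepsilon_j=2^{-j}/\sqrt t$. Integrating by parts twice in (5.1) and using Brownian scaling, we obtain

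$$|S_{t,j}(b,b')-2\phi_j(b')|\le4\left(1+\frac{|b-b'|}{\sqrt t}\right)\varepsilon_j .\tag{5.2}$$

Summing over $j$, with $t=1$ and $b=b'=0$, gives the second claim.

If $\varepsilon_j\le1$, then (5.2) gives $\|S_{t,j}(b,B_t)\|_{L^2}\le C\sqrt{\varepsilon_j}$. If $\varepsilon_j>1$, Jensen's inequality and the Itô isometry bound the same norm by $\|\phi_j'\|\sqrt t\le C/\varepsilon_j$. Both geometric series have bounded sums, which proves the first claim. ∎

**2)** Let $P^\delta$ be the semigroup of the model with drift

$$a'(x,y)=\delta\,\sin(x^1)\,U'(y^1)\,e_1 .$$

For $\delta=0$ we have $\widehat\eta_1f=0$. We write KL for relative entropy.

**Lemma 5.2** *There are constants $C,c>0$ and $J_0$ such that, for $J\ge J_0$ and $0<\delta\le16^{-J}$:*

*a) for all $z$ and $s\le1$, $\ \mathrm{KL}\big(P^\delta_s(z,\cdot)\,\|\,P^0_s(z,\cdot)\big)\le C\delta^2\min(1,4^Js)$;*

*b) in the model $P^\delta$, $\ \widehat\eta_1f\ge c\,\delta J$.*

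**Proof:** We work under the model $P^0$. Put $B=Y^1$, $A_t=\sin X_t^1$ and $I_t=\int_0^tA_udM_u$. The Girsanov density is

$$\mathcal Z_t=\exp\left(\delta I_t-\frac{\delta^2}2\int_0^tA_u^2U'(B_u)^2du\right).$$

Since $W$ and $B$ are independent,

$$I_t=A_tM_t-\int_0^tM_udA_u,\qquad dA_u=\cos X_u^1\,dW_u^1-\tfrac12A_u\,du .\tag{5.3}$$

a) The relative entropy of the laws of the whole paths is at most $\delta^2\|U'\|^2s/2$. This gives the bound $C\delta^24^Js$.

For the other bound, the identity $\mathcal Z_s-1-\delta I_s=\delta\int_0^s(\mathcal Z_u-1)dI_u$ gives

$$\|\mathcal Z_s-1-\delta I_s\|_{L^2}\le C\delta^2\|U'\|^2\le C\delta .$$

Put $\bar M_u=\mathbb E(M_u\mid B_s)$ for $u\le s$. By the Markov property, $\bar M_u=\mathbb E(S_u(B_0,B_u)\mid B_s)$. Lemma 5.1 thus gives $\|\bar M_u\|_{L^2}\le C$. By (5.3) and independence,

$$\mathbb E(I_s\mid W,Y_s)=A_s\bar M_s-\int_0^s\bar M_udA_u,$$

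and this variable has $L^2$ norm at most $C$. Conditioning further on $Z_s$, we find $\|\mathbb E(\mathcal Z_s\mid Z_s)-1\|_{L^2}\le C\delta$. The square of this norm is the $\chi^2$ divergence of the two laws, which dominates their relative entropy.

b) Formulas (5.1) and (5.3) define $I_1$ and $\mathcal Z_1$ for every fixed continuous path $B$. Let $\mathbb E^{b'}$ be the expectation when $B$ is a bridge from 0 to $b'$, independent of $W$. Since $|M_u|\le C4^J$, the variable $4^{-J}I_1$ has Gaussian tails, uniformly in the path $B$.

Let $F$ be measurable with $\|F\|\le1$. Representing the bridge as $B^0_u+ub'$, we see by uniform integrability that $\mathbb E^{b'}(F(X_1)\mathcal Z_1)$ is continuous in $b'$. The continuous version of the density in (2.1) therefore satisfies

$$(2\pi)^{q/2}\,\widehat\gamma_1(F)=\mathbb E^0(F(X_1)\mathcal Z_1).$$

The same tail bound gives $\mathbb E^0|\mathcal Z_1-1-\delta I_1|\le C\delta^216^J\le C\delta$.

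Put $\mu_u=\mathbb E^0M_u$. For $u<1$, the bridge has density $g_{1-u}(B_u)/g_1(0)$ with respect to Brownian motion on $[0,u]$. Also $\mathbb E\big(g_{1-u}(B_u)^2\big)\le g_{1-u}(0)g_1(0)$. By Lemma 5.1 and the Cauchy–Schwarz inequality,

$$|\mu_u|=\frac{|\mathbb E(S_u(0,B_u)g_{1-u}(B_u))|}{g_1(0)}\le C(1-u)^{-1/4}.$$

Thus $\|\int_0^1\mu_udA_u\|_{L^2}\le C$, and (5.3) yields

$$\mathbb E^0(F(X_1)I_1)=S_1(0,0)\,\mathbb E(F(X_1)A_1)+O(1).$$

Using Lemma 5.1 again, we arrive at

$$(2\pi)^{q/2}\,\widehat\gamma_1(F)=\mathbb EF(X_1)+2\delta J\,\mathbb E(F(X_1)\sin X_1^1)+O(\delta).$$

Taking $F=f$ and $F=1$ gives

$$\widehat\eta_1f=\frac{(1-e^{-2})\,\delta J+O(\delta)}{1+O(\delta)},$$

which proves b) for $J_0$ large enough. ∎

**3)** We can now identify both minimax rates.

**Theorem 5.3** *For all $d,q\ge1$ and $r\ge3$, there are constants $0<c<C$ such that, on the class $\mathcal C_r$ and for all large $R$ and $T$,*

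$$c\,\frac{\log R}{\sqrt R}\le\mathcal R_{\rm calls}(R)\le C\,\frac{\log R}{\sqrt R},\qquad\frac c{\sqrt T}\le\mathcal R_{\rm time}(T)\le\frac C{\sqrt T}.$$

**Proof:** The models of $\mathcal C_r$ satisfy C0-(ii) with common constants. The Gaussian lower bound for Brownian motion with bounded drift (Aronson 1968) shows that $\widehat\gamma_1(1)$ is bounded below on $\mathcal C_r$. The upper bounds then follow from Proposition 3.3 and Theorem 3.4, after dividing the budget by a constant.

For the lower bounds we use Le Cam's two-point method (see Tsybakov 2009). Let $\mathbf P_0$ and $\mathbf P_\delta$ be the laws of the full record of a procedure under $P^0$ and $P^\delta$. By the chain rule, applied to the first $i$ calls and followed by $i\to\infty$, the entropy $\mathrm{KL}(\mathbf P_\delta\|\mathbf P_0)$ is the expected sum, under $\mathbf P_\delta$, of the relative entropies of the calls made.

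If this quantity is at most $1/2$, Pinsker's inequality shows that $\mathbf P_0\wedge\mathbf P_\delta$ has mass at least $1/2$. By Lemma 5.2-b, the mean absolute errors in the two models then add up to at least $c\,\delta J/2$.

For the budget $R$, take

$$\delta=\frac{c_1}{\sqrt R},\qquad J=\left\lfloor\frac{\log_2R}{2r+4}\right\rfloor .$$

The derivatives of $a'$ up to order $r$ are bounded by $C\delta2^{(r+1)J}$, which tends to 0. For large $R$, the model therefore belongs to $\mathcal C_r$, and $\delta\le16^{-J}$. By Lemma 5.2-a the entropy is at most $C\delta^2R=Cc_1^2$, which is at most $1/2$ for small $c_1$. Since $\delta J$ is of order $\log R/\sqrt R$, the first lower bound follows.

For the budget $T$, take $J=J_0$ and $\delta=c_1/\sqrt T$. The entropy is at most $C4^{J_0}\delta^2T$, and we conclude in the same way. ∎
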